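# Both regimes of slow decay survive the nonlinearity in noisy, partially symmetric neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martí, Brunel and Ostojic computed the autocorrelation of a noise-driven random network with reciprocal correlation $\eta$ after linearizing the transfer function, and found two regimes of decay at long lags. We remove the linearization. For tanh units, any noise amplitude $\sigma>0$, any $\eta\in[0,1]$ and any gain with $g(1+\eta)<1$, we prove that the autocorrelation converges when first the network size and then the waiting time go to infinity. The limit decays as $e^{-\lambda\tau}$, as $\tau^{-3/2}e^{-\lambda\tau}$, or, in a borderline case, as $\tau^{-1/2}e^{-\lambda\tau}$. The mean response function determines exactly both the rate and the case. The same classification holds for stationary mean-field solutions, which we construct whenever $\sigma>0$ and $2\eta g<1$. For $\eta<1$ this range extends beyond the instability of the fixed point. At every positive noise level, symmetry gives a slower decay than an asymmetric network with the same product of gain and susceptibility. For weak noise it also slows the decay at a fixed positive spectral gap.

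## Introduction

Reciprocal connections are overrepresented in the cortex. Martí, Brunel and Ostojic [1] modeled this feature by a correlation $\eta$ between the two weights that join a pair of rate units, and asked how it affects the time scale of activity. Their main analytical result assumes that the noise is weak enough for the network to be treated as linear. The autocorrelation then decays either as a pure exponential or as an exponential multiplied by $\tau^{-3/2}$. In both regimes the decay rate decreases with $\eta$ at a fixed distance from the instability.

The linear theory is now well understood. Its power spectrum was computed in [2], and the random matrix formulas behind it were proved, in much greater generality, in [3]. These methods do not apply to nonlinear units. For $\eta=0$ the nonlinear mean-field process is Gaussian and its autocorrelation obeys an ordinary differential equation [4,5]. For $\eta>0$ the process is neither Gaussian nor Markovian, and the equations for correlation and response do not close.

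Here we determine the long-lag behavior of this process without expanding in the noise, the gain or the symmetry. We show that the transform of the response function has a square-root branch point, at a location fixed by an exact identity. The two regimes arise from the competition between this branch point and a pole. We then derive bounds on the decay rate that quantify the effect of symmetry.

## I. Description of the model

We consider the network

$$dx_i=\Big(-x_i+g\sum_{j=1}^N J_{ij}\phi(x_j)\Big)dt+\sigma\,dB_i,\qquad \phi=\tanh, \tag{1}$$

with $g>0$, $\sigma>0$ and independent Brownian motions $B_i$. The connectivity is $J=\alpha Y+\beta Y^T$, where $Y$ has independent $\mathcal N(0,1/N)$ entries, $\alpha^2+\beta^2=1$ and $2\alpha\beta=\eta\in[0,1]$. Off-diagonal weights thus have variance $1/N$ and reciprocal covariance $\eta/N$. We set

$$\kappa=\eta g^2,\qquad \delta=1-g(1+\eta).$$

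The number $\delta$ is the spectral gap of the linearization at the origin.

For a function or measure $f$ we write $\check f(t)=f(-t)$ and $\hat f(z)=\int e^{zt}f(dt)$. We put $G_0(t)=e^{-t}1_{t\ge0}$. Angular brackets denote expectations. The letter $A$ denotes large constants, and $\varepsilon,\theta$ small positive ones; they may change from line to line.

Dynamical mean-field theory [1,6] replaces (1) by the single unit

$$\dot x=-x+\kappa\,G*\phi(x)+\zeta+\sigma\dot B,$$

where $\zeta$ is a centered Gaussian process with covariance $g^2Q$, independent of $B$. We call a pair $(G,Q)$ *admissible* if

- $G\ge0$ is supported on $[0,\infty)$, $\kappa\hat G(0)<1$, and $\hat G(\varepsilon)<\infty$ for some $\varepsilon>0$;
- $Q$ is a continuous, nonnegative, stationary covariance function.

The integrated equation is

$$x=u+K*\phi(x),\qquad K=\kappa\,G_0*G,\qquad u=G_0*(\zeta+\sigma\dot B). \tag{2}$$

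The Gaussian process $u$ has covariance

$$V=V_0+g^2G_0*\check G_0*Q,\qquad V_0(\tau)=\tfrac12\sigma^2e^{-|\tau|}. \tag{3}$$

Since $\int K<1$, Eq. (2) has a unique solution, by contraction applied to $x-u$. This solution is stationary and is an odd functional of $u$.

An admissible pair is a *stationary solution* if $Q(\tau)=\langle\phi(x_0)\phi(x_\tau)\rangle$ and $G$ is the mean linear response of $\phi(x)$ to an input added to $\zeta$. Its autocorrelation is $C(\tau)=\langle x_0x_\tau\rangle$.

## II. Dynamical regimes of the network

The first result, proved in Appendix B, constructs stationary solutions and relates them to the network.

**Theorem 1.** *Let $\sigma>0$ and $\eta\in[0,1]$.*

*(a) If $2\eta g<1$, a stationary solution exists.*

*(b) If $g(1+\eta)<1$, it exists and is unique. Start (1) from i.i.d. Gaussian values, independent of $J$ and of the noise. For $t,\tau\ge0$, the average $N^{-1}\sum_i x_i(t)x_i(t+\tau)$ converges in probability to a number $C_t(\tau)$, and*

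$$\sup_{\tau\ge0}|C_t(\tau)-C(\tau)|\le Ae^{-\delta t}.$$

*(c) If $g\sqrt{2(1+\eta)}<1$, the limits can be exchanged: in the stationary state of the finite network, $N^{-1}\sum_i x_i(0)x_i(\tau)\to C(\tau)$ in probability.*

Part (b) covers the entire fixed-point regime of [1], with no restriction on the noise amplitude.

## III. Dynamics of the stationary solutions

### A. Derivation of the response and correlation functions

Fix an admissible pair and put $d_t=\phi'(x_t)\in(0,1]$. For a finite multiset $T$ of times let $w(T)=\langle\prod_{s\in T}d_s\rangle$. Since $\log\phi'(x)\ge-x^2$, Jensen's inequality gives

$$a^{|T|}\le w(T)\le1\qquad\text{for every }0<a\le e^{-\langle x_0^2\rangle}. \tag{4}$$

A *chain* is a sequence $\mathbf t=(t_1,\dots,t_n)$ of $n=n_{\mathbf t}\ge0$ positive steps. Its length is $|\mathbf t|=\sum t_i$, its points are $T_{\mathbf t}=\{0,t_1,t_1+t_2,\dots,|\mathbf t|\}$, and its weight is $w(\mathbf t)=w(T_{\mathbf t})$. We sum over chains with

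$$\int\mathcal D\mathbf t=\sum_{n\ge0}\int\prod_{i=1}^nK(t_i)\,dt_i .$$

Differentiate (2) and sum the Neumann series. A bounded perturbation $h$ of $u$ changes $\phi(x_\tau)$, to first order, by

$$\int h(s)D_\tau(ds)=\int\mathcal D\mathbf t\;h(\tau-|\mathbf t|)\prod_{s\in\tau-|\mathbf t|+T_{\mathbf t}}d_s .$$

The positive random measure $D_\tau$, and likewise the derivative of $x_\tau$, is bounded by $R(\tau-ds)$, where $R=\sum_{n\ge0}K^{*n}$. Note that $\hat R(\varepsilon)<\infty$ for small $\varepsilon$.

Let $M$ be the image of $w(\mathbf t)\mathcal D\mathbf t$ under $\mathbf t\mapsto|\mathbf t|$. It has an atom $\langle d_0\rangle$ at the origin, and the mean response is $G_0*M$. We write $m=\hat M$ and $k=\hat K$. For a stationary solution,

$$\hat G=\frac{m}{1-z},\qquad k=\frac{\kappa m}{(1-z)^2},\qquad km=\kappa\hat G^2 . \tag{5}$$

For correlations we use Gaussian interpolation [7]. Let $u^\rho=\rho u+\sqrt{1-\rho^2}\,u'$, with $u'$ an independent copy of $u$. For square-integrable functionals $F,H$ with bounded derivative measures,

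$$\frac d{d\rho}\langle F(u)H(u^\rho)\rangle=\Big\langle\iint DF(u)(ds)\,V(s-s')\,DH(u^\rho)(ds')\Big\rangle . \tag{6}$$

Let $d^\rho$ be the process $d$ computed from $u^\rho$, and define

$$W(T,T')=\int_0^1\Big\langle\prod_{s\in T}d_s\prod_{s\in T'}d^\rho_s\Big\rangle d\rho .$$

Because $\langle\phi(x_0)\rangle=0$, integrating (6) gives

$$\langle\phi(x_0)\phi(x_\tau)\rangle=\int\mathcal D\mathbf r\,\mathcal D\mathbf t\;V(\tau+|\mathbf r|-|\mathbf t|)\,W(-T_{\mathbf r},\,\tau-|\mathbf t|+T_{\mathbf t})\ \ge0 . \tag{7}$$

### B. Behavior at long time lags

For a stationary solution define

$$\lambda_*=\sup\{z\in\mathbb R:\hat G(z)<\infty\},\qquad \Phi(z)=g^2\hat G(z)\hat G(-z),\qquad \gamma=g\hat G(0).$$

Thus $\gamma$ is the gain times the static susceptibility. The function $\Phi$ is the transform of an even positive density, so it increases strictly on $[0,\lambda_*]$. Our main result is the following.

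**Theorem 2.** *Let $\sigma>0$ and $0<\eta\le1$, and consider any stationary solution. Then $\Phi(0)=\gamma^2<1$, $0<\lambda_*<1$, and*

$$\eta g^2\hat G(\lambda_*)^2=1. \tag{8}$$

*As $\tau\to\infty$, for some constant $0<F<\infty$,*

$$C(\tau)\sim\begin{cases}F\,e^{-\lambda\tau}&\text{if } g\hat G(-\lambda_*)>\sqrt\eta\quad\text{(regime I)},\\[2pt] F\,\tau^{-1/2}e^{-\lambda\tau}&\text{if } g\hat G(-\lambda_*)=\sqrt\eta\quad\text{(borderline)},\\[2pt] F\,\tau^{-3/2}e^{-\lambda\tau}&\text{if } g\hat G(-\lambda_*)<\sqrt\eta\quad\text{(regime II)}.\end{cases}$$

*In regime I, $\lambda$ is the root of $\Phi(\lambda)=1$ in $(0,\lambda_*)$. In the other two cases $\lambda=\lambda_*$. For $\eta=0$ one has $\gamma<1$, and regime I holds with $\lambda=\sqrt{1-\gamma^2}$.*

The proof occupies Appendices A, C and D. By (8), the three cases correspond to $\Phi(\lambda_*)>1$, $=1$ and $<1$.

Both regimes occur at every noise level. For $\eta=1$ we have $g\hat G(-\lambda_*)<\gamma<1$, which is regime II. For fixed $g$ and small $\eta$ we are in regime I. Indeed $\hat G(-\lambda_*)\ge\langle d_0\rangle/2$, and $\langle d_0\rangle$ is bounded below independently of $\eta$, because $|x-u|<1$ and

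$$\sigma^2/2\le V(0)\le\sigma^2/2+g^2 . \tag{9}$$

### C. Effect of symmetry

For $g(1+\eta)<1$, the decay rate of the linear network [1,2] is

$$\Lambda(g,\eta)=\begin{cases}\dfrac{1-\eta}{1+\eta}\sqrt{1-g^2(1+\eta)^2}&\text{if }g>2\sqrt\eta/(1+\eta)^2,\\[6pt] 1-2g\sqrt\eta&\text{otherwise.}\end{cases}$$

It is continuous, and strictly decreasing in $\eta$ at fixed $\delta\in(0,1)$.

**Theorem 3.** *Let $\sigma>0$, and let $\lambda$ be the decay rate of a stationary solution.*

*(a) If $\eta>0$, then $\lambda<\sqrt{1-\gamma^2}$ and $\lambda\le1-\gamma\sqrt\eta$. The decay is therefore strictly slower than that of an asymmetric network with the same $\gamma$.*

*(b) If $\delta>0$, then*

$$\Lambda(g,\eta)\le\lambda\le\Lambda\big(g\,e^{-\sigma^2/(2\delta^2)},\eta\big).$$

*Hence, for fixed $\delta\in(0,1)$ and $0\le\eta_1<\eta_2\le1$, the decay is strictly slower at $\eta_2$ than at $\eta_1$ for all sufficiently small $\sigma$.*

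*(c) Fix $g$ and $\eta$ and let $\sigma\to\infty$. If $\eta>0$, then $1-\lambda\ge c/\sigma$ for some $c>0$. If $\eta=0$, then $1-\lambda=O(\sigma^{-2})$.*

*Proof.* (a) The measure $M$ is not a point mass, so the Cauchy–Schwarz inequality gives $m(\lambda)m(-\lambda)>m(0)^2$. Hence $1\ge\Phi(\lambda)>\gamma^2/(1-\lambda^2)$. Moreover, (8) gives $\kappa^{-1/2}=\hat G(\lambda_*)\ge m(0)/(1-\lambda_*)$, and $\lambda\le\lambda_*$.

(b) Appendix B shows that $C(0)\le\sigma^2/(2\delta^2)$, so (4) holds with $a=e^{-\sigma^2/(2\delta^2)}$. For $\eta=0$ the claim follows from $ag\le\gamma\le g$.

Let $\eta>0$. For $z\le1-2g\sqrt\eta$, let $h_g(z)$ be the smaller root of $g\eta h^2-(1-z)h+g=0$. Solving $h_g(z)h_g(-z)=1$ shows that $\Lambda(g,\eta)$ is the largest $z\le1-2g\sqrt\eta$ with $h_g(z)h_g(-z)\le1$. Similarly, $\lambda$ is the largest $z\le\lambda_*$ with $\Phi(z)\le1$.

Put $h=g\hat G(z)$ for real $z\le\lambda_*$. By (4), $m\ge a/(1-ak)$, and $m\le1/(1-k)$ whenever $k<1$. With (5), these bounds give

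$$ag\eta h^2-(1-z)h+ag\le0\le g\eta h^2-(1-z)h+g .$$

The right inequality is automatic when $k\ge1$.

The left inequality forces $\lambda_*\le1-2ag\sqrt\eta$ and $h\ge h_{ag}$. This proves the upper bound on $\lambda$.

By the right inequality, $h$ never lies strictly between the two roots of that quadratic. Since $h$ is continuous and tends to $0$ as $z\to-\infty$, we get $h\le h_g<\eta^{-1/2}$ for $z<1-2g\sqrt\eta$. Equation (8) then gives $\lambda_*\ge1-2g\sqrt\eta$, and the lower bound follows.

(c) By (9) and $|x-u|<1$, the mean slope $\langle d_0\rangle$ is of order $1/\sigma$. We have $\gamma\ge g\langle d_0\rangle$, with equality for $\eta=0$. Apply (a) and Theorem 2. ∎

## IV. Dynamics at strong coupling

For $\eta<1$, Theorem 1(a) includes the gains $1/(1+\eta)\le g<1/(2\eta)$, at which the origin is no longer exponentially stable. For example, at $\eta=1/2$ it covers $g<1$, whereas the fixed-point regime ends at $g=2/3$. Theorems 2 and 3(a) apply to these solutions. In particular, they have no frozen component, and the two laws of the linear theory still govern their decay away from the borderline.

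In this range our statements concern the mean-field equations only. We prove neither uniqueness nor that the network selects these solutions. Noise-free chaos is not covered.

## V. Discussion

Theorem 2 shows that the two regimes of [1,2] do not depend on the linearization. Theorem 3(b) recovers their rates as $\sigma\to0$, with an explicit error bound. In the nonlinear network the rates are exact functionals of $G$, but we do not have closed forms for them or for the amplitude $F$. Monotonicity in $\eta$ at fixed gap and intermediate noise remains open, as does the exchange of limits outside the range of Theorem 1(c).

The mean-field equations with reciprocal couplings are derived in [1,6], and [8] treats more general local motifs. Long-time asymptotics with non-reciprocal couplings are available for spherical models, whose equations close [9,10]. Convergence to stationarity has been proved at high temperature for spherical models [11,12] and for gradient dynamics with symmetric couplings [13]. To our knowledge, the exact long-lag law had not been established for nonlinear rate units with $\eta>0$.

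Several ideas in the proofs have antecedents. The splitting of the covariance into a linearly filtered part and a residual is the one used in linear-equivalence theory [14]. Square-root singularities are familiar from spin-glass dynamics [15] and from positive systems of equations, through the Drmota–Lalley–Woods theorem [16]. That theorem does not apply here, because the system is infinite and its weights do not factorize. Lemma 1 adapts the infrared argument of Crisanti and Sompolinsky [9]. Lemma 3 is a finite-size criterion in the spirit of Simon [17]. The operator $U+\eta U^*$ in Appendix B is modeled on the creation and annihilation operators of free probability [18].

## Appendix A: Decay of correlations

**Decoupling.** Put $c=R*V*\check R$ and $I(T,T')=4\sum_{s\in T,\,s'\in T'}c(s-s')$. Since $|\phi''|\le2\phi'$, the derivative of $\prod_Td_s$ is bounded in absolute value by

$$2\Big(\prod_Td_s\Big)\sum_{s\in T}R(s-\cdot).$$

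By (6), the function $f(\rho)=\langle\prod_Td_s\prod_{T'}d_s^\rho\rangle$ therefore satisfies $|f'|\le I f\le I$. Consequently

$$w(T\cup T')\le e^{I(T,T')}w(T)w(T'), \tag{A1}$$

$$|w(T\cup T')-w(T)w(T')|\le I(T,T'),\qquad |W(T,T')-w(T)w(T')|\le I(T,T'). \tag{A2}$$

The same argument applies to the Gaussian pair $(u,u^\rho)$, whose covariances lie between $0$ and $V$. It gives

$$|W(T,T'\cup T'')-W(T,T')\,w(T'')|\le I(T\cup T',T''). \tag{A3}$$

**Lemma 1.** *If an admissible pair satisfies $Q(\tau)=\langle\phi(x_0)\phi(x_\tau)\rangle$, then $g\,m(0)<1$.*

*Proof.* Let $\nu$ be the spectral measure of $Q$, and put $\Psi(\omega)=g^2|m(i\omega)|^2/(1+\omega^2)$. By Gaussian integration by parts, the projection of $\phi(x)$ on the first Wiener chaos is $M*u$. The remainder is an orthogonal stationary process. Hence

$$(1-\Psi)\,\nu(d\omega)\ge\frac{\sigma^2}{2\pi g^2}\Psi\,d\omega .$$

This excludes $\Psi(0)>1$. If $\Psi(0)=1$, then $0\le1-\Psi\le A\omega^2$, because $M$ has a second moment. The measure $\nu$ would then be infinite, which is impossible. ∎

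**Lemma 2.** *For a stationary solution there is $\mu>0$ with $V(\tau)\le Ae^{-\mu|\tau|}$ and $c(\tau)\le Ae^{-\mu|\tau|}$.*

*Proof. Step 1: $V(\tau)\to0$.* Write $V=V_a+V_s$ and $Q=Q_a+Q_s$ for the parts with absolutely continuous and singular spectrum. Realize $u=u_a+u_s$ with independent summands, and put $\bar D_t=\langle D_t\mid u_s\rangle$. For a stationary covariance $f$ define

$$(\mathcal Pf)(\tau)=\Big\langle\iint\bar D_0(ds)f(s-s')\bar D_\tau(ds')\Big\rangle,\qquad \mathcal Lf=g^2G_0*\check G_0*\mathcal Pf .$$

Write $f\preceq f'$ if $f'-f$ is positive semidefinite. Both maps preserve this order.

Expand $\phi(x_t)$ in the Wiener chaoses of $u_a$, with coefficients depending on $u_s$. The components of order at least one have absolutely continuous spectrum, since the time shift acts on them as a tensor product with an absolutely continuous factor. The component of order one is $\int u_a\,d\bar D_t$. Therefore $Q_a\succeq\mathcal PV_a$.

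The singular spectrum comes only from the component of order zero, $\langle\phi(x_t)\mid u_s\rangle$, which is centered. The Gaussian Poincaré inequality, applied to linear combinations of these variables, gives $Q_s\preceq\mathcal PV_s$. With (3) we obtain

$$V_s\preceq\mathcal LV_s,\qquad V_a\succeq V_0+\mathcal LV_a .$$

Iterating, $V_s(0)\le\mathcal L^nV_s(0)$ for all $n$, and $\sum_n\mathcal L^nV_0(0)\le V(0)$.

Composing $n$ independent copies of the kernel $gG_0*\bar D$ gives a positive random measure $\alpha_n$ on $(-\infty,0]$ such that

$$\mathcal L^nf(0)=\Big\langle\iint f(s-s')\,\alpha_n(ds)\,\alpha_n(ds')\Big\rangle .$$

It is dominated by the reflection of $(gG_0*R)^{*n}$. For a large integer $b$, its mass outside $[-bn,0]$ is therefore at most $2^{-n}$.

Suppose $V_s(0)>0$. Since $|V_s|\le V_s(0)$, we get $\langle\alpha_n(\mathbb R)^2\rangle\ge1$. Divide $[-bn,0]$ into unit intervals and use $V_0\ge\sigma^2/(2e)$ on $[-1,1]$. By the Cauchy–Schwarz inequality,

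$$\mathcal L^nV_0(0)\ge\frac{\sigma^2(1-2^{-n})^2}{2e\,bn}.$$

This is not summable, a contradiction. Hence $V_s=0$, and $V$ and $c$ tend to zero by the Riemann–Lebesgue lemma.

*Step 2: the decay is exponential.* Equations (3) and (7) give

$$V(\tau)=V_0(\tau)+\int V(\tau-s)\,\pi_\tau(ds),\qquad 0\le\pi_\tau\le g^2G_0*\check G_0*R*\check R .$$

By (A2), Step 1 and dominated convergence, $\pi_\tau(\mathbb R)\to g^2m(0)^2<1$ as $|\tau|\to\infty$. So for some $\varepsilon,\theta,\tau_0>0$ we have $\int e^{\varepsilon|s|}\pi_\tau(ds)\le1-\theta$ whenever $|\tau|\ge\tau_0$.

The finite number $Y_L=\sup_\tau V(\tau)e^{\varepsilon\min(|\tau|,L)}$ then satisfies

$$Y_L\le\max\{V(0)e^{\varepsilon\tau_0},\ \sigma^2/2+(1-\theta)Y_L\}.$$

It is thus bounded uniformly in $L$. The bound on $c$ follows because $R$ has an exponential moment. ∎

## Appendix B: Stationary solutions and the large-$N$ limit

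**Proof of Theorem 1(a).** Let $\mathcal G$ be the set of functions $G\ge0$ supported on $[0,\infty)$, with total variation on $\mathbb R$ at most $4$, such that

$$\hat G(0)\le1/g,\qquad \hat G(\varepsilon)\le(1+\theta)\hat G(0).$$

Let $\mathcal Q$ be the set of nonnegative covariance functions with $Q(0)\le1$ and $Q(0)-Q(\tau)\le A|\tau|$. Both sets are convex. The first is compact in $L^1$, and the second is compact for locally uniform convergence. All these pairs are admissible, with $k(0)\le\eta g<1/2$. Consider the map

$$(G,Q)\mapsto\Big(\min\{1,1/(g\,m(0))\}\;G_0*M,\ \ \langle\phi(x_0)\phi(x_\cdot)\rangle\Big).$$

The new covariance is nonnegative by (7). The $L^2$ norm of $x_\tau-x_0$ is at most $2(g+1)|\tau|+\sigma|\tau|^{1/2}$, so it lies in $\mathcal Q$ if $A$ is large. The new response has total variation at most $2m(0)\le4$.

To check its exponential moment, write

$$e^{\varepsilon|\mathbf t|}-1=\sum_i(e^{\varepsilon t_i}-1)\prod_{j>i}e^{\varepsilon t_j}$$

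and use $w(\mathbf t)\le w(t_1,\dots,t_{i-1})$ in the $i$th term. This gives

$$m(\varepsilon)-m(0)\le m(0)\,\frac{k(\varepsilon)-k(0)}{1-k(\varepsilon)} .$$

With $q=\eta g/(1-\eta g)<1$, it follows that

$$\frac{m(\varepsilon)}{(1-\varepsilon)m(0)}\le\frac{1-k(0)}{1-\varepsilon-(1+\theta)k(0)}\le\frac1{1-2\varepsilon-q\theta}.$$

Choose $\theta$ with $q(1+\theta)<1$, and then $\varepsilon$ small. The right side is then at most $1+\theta$, and $k(\varepsilon)<1$. So the map preserves $\mathcal G\times\mathcal Q$.

The map is also continuous. Indeed, the law of $u$ depends continuously on $Q$. The Picard iterates of (2) converge uniformly, so the law of $x$ depends continuously on $(G,Q)$. Finally, the $n$-step term of $M$ has mass at most $2^{-n}$, so $M$ is continuous in total variation.

The Schauder–Tychonoff theorem gives a fixed point. By Lemma 1, the minimum in the map equals $1$ there. The fixed point is therefore a stationary solution. ∎

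**Proof of Theorem 1(b).** Existence follows from $2\eta\le1+\eta$. Take any stationary solution, on a probability space that also carries an independent initial value $\bar x_0$.

The rule $U\phi(x_t)=\zeta_t/g$ defines an isometry on the closed span $\mathcal H_{-1}$ of the variables $\phi(x_t)$. Let $\mathcal H_0$ be the $L^2$ space of $(\zeta,B,\bar x_0)$. Given $\mathcal H_j$, adjoin an independent isonormal Gaussian process indexed by $\mathcal H_j\ominus\mathcal H_{j-1}$, use it to define $U$ there, and let $\mathcal H_{j+1}$ be the enlarged $L^2$ space. In the limit, $U$ is an isometry from $L^2(\Omega)$ into a Gaussian subspace independent of $(B,\bar x_0)$.

For $f\in L^2(\Omega)$, Gaussian integration by parts gives

$$\langle\phi(x_t)\,Uf\rangle=g\int G(t-s)\langle\phi(x_s)f\rangle\,ds .$$

In other words, $U^*\phi(x)=gG*\phi(x)$. So $x$ solves the following equation in $L^2(\Omega)$:

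$$dx=\big(-x+g(U+\eta U^*)\phi(x)\big)dt+\sigma\,dB. \tag{B1}$$

Let $\bar x_t$ be the solution of (B1) started from $\bar x_0$. Since $\|U+\eta U^*\|\le1+\eta$, Gronwall's lemma gives

$$\|\bar x_t-x_t\|_2\le e^{-\delta t}\|\bar x_0-x_0\|_2 . \tag{B2}$$

The integrated form of (B1) also gives $\|x_0\|_2\le\sigma/\sqrt2+(1-\delta)\|x_0\|_2$, that is, $C(0)\le\sigma^2/(2\delta^2)$.

To identify $\bar x$ with the limit of the network we use the following result [19, Theorem 2.10].

> Start from finitely many vectors with i.i.d. jointly Gaussian coordinates, independent of $Y$. Apply finitely many multiplications by $Y$ or $Y^T$ and smooth coordinatewise maps with bounded derivatives. Then coordinate averages of polynomially bounded functions of the resulting vectors converge almost surely to expectations for scalar variables $Z_v$. These are built by the same operations, except that
> $$Z_{Yv}=\xi_v+\sum_{v'}Z_{v'}\big\langle\partial Z_v/\partial\xi'_{v'}\big\rangle,$$
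> with the sum over earlier products $Y^Tv'$. The rule for $Y^Tv$ exchanges $\xi$ and $\xi'$. The families $\xi,\xi'$ are centered Gaussian, independent of each other and of the initial variables, and each has covariance $\langle Z_vZ_{v'}\rangle$.

Apply this to the Euler scheme for (1), and put $\zeta_v=\alpha\xi_v+\beta\xi'_v$. The product $Jv$ is represented by

$$\zeta_v+\eta\sum_{v'}Z_{v'}\big\langle\partial Z_v/\partial\zeta_{v'}\big\rangle .$$

By Gaussian integration by parts, this is exactly the rule for $(U+\eta U^*)Z_v$, with $\zeta_v=UZ_v$. Hence the Euler scheme for the network converges to the Euler scheme for (B1).

Both drifts are globally Lipschitz, uniformly in $N$ on the event $\|J\|\le3$, whose probability tends to one. On bounded time intervals, the mean square discretization errors per unit therefore vanish with the mesh, uniformly in $N$. The finite-dimensional empirical laws of the network, and their second moments, thus converge to those of $\bar x$. In particular $C_t(\tau)=\langle\bar x_t\bar x_{t+\tau}\rangle$, and (B2) gives the stated bound.

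It follows that the network determines the law of $x$, and hence $Q$ and $w$. Suppose that $K$ and $K'$ both solve $K=\kappa G_0*G_0*M$ with these weights, and have masses at most $k_0<1$. In the norm $\|f\|=\int e^{zt}|f|$ with $z\le0$,

$$\|K-K'\|\le\kappa(1-z)^{-2}(1-k_0)^{-2}\|K-K'\| .$$

Taking $z$ very negative gives $K=K'$, which proves uniqueness. ∎

**Proof of Theorem 1(c).** The Hermitian part of $e^{i\varphi}J$ is a Gaussian Wigner matrix, whose norm tends to $\sqrt{2(1+\eta\cos2\varphi)}$. The numerical radius $r(J)$ therefore tends to $\sqrt{2(1+\eta)}$.

Let $v$ be the difference of two trajectories driven by the same noise, and $f$ the difference of their rates. Then $|f|^2\le f\cdot v$ and $v=e^{-t}v_0+gG_0*Jf$. Put $f_\varepsilon=e^{\varepsilon t}f\,1_{[0,L]}$. Plancherel's theorem gives

$$\|f_\varepsilon\|_2^2\le\frac{|v_0|\,\|f_\varepsilon\|_2}{\sqrt{2-2\varepsilon}}+\frac{g\,r(J)}{1-\varepsilon}\|f_\varepsilon\|_2^2 .$$

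So $\|f_\varepsilon\|_2\le A|v_0|$ for all $L$, and then $|v_t|\le Ae^{-\varepsilon t}|v_0|$. These bounds are uniform in $N$ with probability tending to one. The stationary state has mean square norm $O(N)$, because $\phi$ is bounded. Couple it to the trajectory of part (b), let $N\to\infty$, and then let $t\to\infty$. ∎

## Appendix C: Singularity of the response function

We fix a stationary solution with $\eta>0$. For real $z<\lambda_*$ we have $m(z)<\infty$, so (4) forces $k(z)<1/a$. By monotone convergence $k_*=k(\lambda_*)$ is finite. Since $k(z)\ge\kappa\langle d_0\rangle/(1-z)^2$, it follows that $\lambda_*<1$, and then $m_*=m(\lambda_*)<\infty$.

Put $p(t)=e^{\lambda_*t}K(t)$ and

$$Z_n[p]=\int w(t_1,\dots,t_n)\prod_ip(t_i)\,dt_i ,$$

so that $\sum_nZ_n[p]=m_*$. We first show that this series converges with room to spare.

**Lemma 3.** *There are $X_0>0$ and $\vartheta<1$ such that $Z_n[\tilde p]\le A\vartheta^n$ for all $\tilde p\ge p$ with $\int(\tilde p-p)\le X_0$.*

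*Proof.* Write $Z_n=Z_n[p]$ and $\tilde Z_n=Z_n[\tilde p]$. Call a step *short* if it is smaller than $h$. Choose $h$ and $X_0\le1$ so small that $\int_0^h\tilde p\le q$, where $2(k_*+1)q^{1/8}\le1/2$. Chains with more than $n/8$ short steps then contribute at most $2^{-n}$ to $\tilde Z_n$.

Consider any other chain. Call an index $i$ *good* if every interval of indices containing $i$ has at most half of its steps short. The remaining indices are covered by intervals in which more than half of the steps are short, and such a cover has a subcover of multiplicity at most two. So at least $n/2$ indices are good.

Two points on opposite sides of a good step that are $l$ steps apart are at distance at least $hl/2$. By Lemma 2, the interaction $I$ across a good step is at most

$$I_0=4A\sum_{l\ge1}l\,e^{-\mu hl/2}<\infty .$$

Cut the chain at every $\ell$th good index, making $j_n=\lfloor n/(2\ell)\rfloor$ cuts. Each block preceding a cut has at least $\ell-1$ steps. Apply (A1) at each cut and sum over the block lengths. With $\Theta=(k_*+1)e^{I_0}$ we obtain, for $n\ge2\ell$,

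$$\tilde Z_n\le2^{-n}+\Big(\sum_{l<n}\tilde Z_l\Big)\Big(\Theta\sum_{\ell-1\le l<n}\tilde Z_l\Big)^{j_n}. \tag{C1}$$

Choose $\ell$, then $n_0\ge2\ell$, and then decrease $X_0$, so that each of the three numbers

$$\Theta\sum_{l\ge\ell-1}Z_l,\qquad \Theta\sum_{n>n_0}\big(2^{-n}+(m_*+1)2^{-j_n}\big),\qquad \Theta\sum_{l\le n_0}(\tilde Z_l-Z_l)$$

is at most $1/6$. Induction in (C1) gives $\tilde Z_n\le2^{-n}+(m_*+1)2^{-j_n}$ for all $n>n_0$. ∎

We repeatedly combine $\min(X,X')\le X^{1-\theta}X'^{\,\theta}$ with the following consequence of Hölder's inequality:

$$\int|v|\prod_ip(t_i)dt_i\le A\vartheta^n\quad\Longrightarrow\quad\int|v|^{1-\theta}\prod_ip(t_i)dt_i\le(A\vartheta^n)^{1-\theta}k_*^{\theta n}. \tag{C2}$$

For small $\theta$, the last bound still decays exponentially in $n$.

**Lemma 4.** *Let $0<z\le\lambda_*$.*

*(i) If $k(z)m(z)\ge1$, then $\int te^{zt}K(t)\,dt=\infty$.*

*(ii) If $\Phi(z)\ge1$, then $\hat V(z)=\infty$.*

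*Proof.* We first prove a general fact. Let $\pi$ be a finite positive measure with $\pi(\mathbb R)\ge1$ and $\hat\pi(-\varepsilon)<\pi(\mathbb R)$ for all small $\varepsilon$. Let $0\le\pi_s\le\pi$ satisfy $(\pi-\pi_s)(\mathbb R)\le Ae^{-\varepsilon_0s}$. If $f\ge0$ is positive on $(0,\infty)$ and

$$f(\tau)\,d\tau\ge\int_0^\infty f(s)\,\pi_s(d\tau-s)\,ds, \tag{C3}$$

then $\int f=\infty$.

To see this, divide $\pi$ and $\pi_s$ by $\pi(\mathbb R)$, and take $\varepsilon\le\varepsilon_0$ small. Put $h(s)=(1-e^{-\varepsilon(s-s_1)})_+$. For $s_1$ large and all $s\ge s_1$,

$$\int h(s+t)\,\pi_s(dt)\ge1-\hat\pi(-\varepsilon)e^{-\varepsilon(s-s_1)}-Ae^{-\varepsilon_0s}>h(s).$$

If $f$ were integrable, integrating (C3) against $h$ would give $\int fh>\int fh$.

For (i), take $f=te^{zt}K$ and use $tK\ge\kappa G_0*G_0*(tM)$. In $tM$, write $|\mathbf t|=\sum t_i$ and split the chain at the marked step, $\mathbf t=(\mathbf t',s,\mathbf t'')$. Replace its weight by $\min\{w(\mathbf t),w(\mathbf t')w(\mathbf t'')\}$. This gives (C3) with $\pi=e^{zt}(K*M)$, which is supported on $(0,\infty)$ and has mass $km$. By (A2), the loss of weight is at most

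$$\big(w(\mathbf t')w(\mathbf t'')\big)^{1-\theta}\big(An_{\mathbf t}^2e^{-\mu s}\big)^\theta .$$

Lemma 3 and (C2) give the required bound on $\pi-\pi_s$.

For (ii), take $f=e^{z\tau}V$ and use (3) and (7), with $s$ the argument of $V$ in (7). Replace $W$ by its minimum with $w(-T_{\mathbf r})w(\mathbf t)$. This gives (C3) with $\pi=e^{zt}g^2G*\check G$, for which $\hat\pi(-\varepsilon)=\Phi(z-\varepsilon)<\Phi(z)$. The loss of weight is at most

$$w(\mathbf t)^{1-\theta}\big(A(n_{\mathbf r}+1)(n_{\mathbf t}+1)e^{-\mu(s-|\mathbf r|)}\big)^\theta .$$

We integrate it against $e^{z(|\mathbf t|-|\mathbf r|)}\mathcal D\mathbf r\,\mathcal D\mathbf t$. For $\theta\mu\le z$, the sum over $\mathbf r$ converges because $k(0)<1$. For small $\theta$, the sum over $\mathbf t$ converges by (C2). ∎

**Proof of (8).** For $z<\lambda_*$ the derivative $k'(z)$ is finite. Lemma 4(i) gives $k(z)m(z)<1$, and so $k_*m_*\le1$.

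For the converse, fix $0<X\le X_0$ with $Xm_*<1$. Since $k(\lambda_*+\varepsilon)=\infty$, we can choose $L_\varepsilon$ so that $p_\varepsilon=p\,e^{\varepsilon\min(t,L_\varepsilon)}$ has mass $k_*+X$. The factor $e^{\varepsilon\min(t,L_\varepsilon)}$ is submultiplicative, and $K=\kappa G_0*G_0*M$. Hence

$$k_*+X\le\frac{\kappa}{(1-\lambda_*-\varepsilon)^2}\sum_nZ_n[p_\varepsilon].$$

As $\varepsilon\to0$, the excess $p_\varepsilon-p$ keeps mass $X$ and escapes to infinity. By (A2), the weight factorizes in the limit at each step drawn from this excess. Lemma 3 justifies passing to the limit in the sum, which tends to $\sum_{j\ge0}X^jm_*^{j+1}$.

Thus $k_*+X\le k_*/(1-Xm_*)$, or equivalently $m_*(k_*+X)\ge1$. Letting $X\to0$ gives $k_*m_*=1$, which is (8) by (5). ∎

**An algebra of transforms.** Consider weights $v(z,\mathbf t)$ that are analytic in $z$ on a vertical strip around $\operatorname{Re}z=\lambda_*$. We allow the strip to shrink when needed. Call $v$ *summable* if $\bar v=\sup_z|v|$ satisfies

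$$\bar v\le A^{n+1},\qquad \int\bar v\prod_{i=1}^np(t_i)dt_i\le A\vartheta^n\quad\text{for some }\vartheta<1 .$$

Call $v$ *regular* if it belongs to a finite family of summable weights in which every member satisfies, uniformly in $z$,

$$v(\mathbf t',s,\mathbf t'')=\sum_\alpha v'_\alpha(\mathbf t')\,v''_\alpha(\mathbf t'')+O(A^{n+1}e^{-\varepsilon s}). \tag{C4}$$

Here the sum is finite and its factors belong to the family. By Lemma 3 and (A2), $w$ is regular, with the single term $w(\mathbf t')w(\mathbf t'')$.

Let $\mathcal A$ be the algebra generated by the functions

$$H_v(z)=\int\mathcal D\mathbf t\;e^{z|\mathbf t|}v(z,\mathbf t),\qquad v\text{ regular}.$$

Its elements are bounded and continuous on a strip $\lambda_*-\varepsilon\le\operatorname{Re}z\le\lambda_*$, and analytic inside it. It contains $m$. It also contains every bounded analytic function on a strip around $\operatorname{Re}z=\lambda_*$, obtained from a weight supported on the empty chain. In particular it contains $k$, $\Phi$ and $y=1-km$.

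**Lemma 5.** *The operator $\nabla=y\,d/dz$ maps $\mathcal A$ into itself, with $\nabla m(\lambda_*)>0$ and $\nabla y(\lambda_*)<0$. The function $y$ is bounded away from zero outside any neighborhood of $\lambda_*$, and $y\sim c_0(\lambda_*-z)^{1/2}$ at $\lambda_*$ with $c_0>0$.*

*Proof.* Let $v^{(i)}$ be the limit of $v$ as $t_i\to\infty$, given by (C4), and define

$$\partial v=\partial_zv+\sum_it_i\,(v-v^{(i)}).$$

Differentiating $H_v$ inside the strip gives

$$H_v'=k'\sum_\alpha H_{v'_\alpha}H_{v''_\alpha}+H_{\partial v}. \tag{C5}$$

We claim that $\partial v$ is regular. Cauchy's estimates control $\partial_zv$. For the other terms,

$$|v-v^{(i)}|\le(A^{n+1}e^{-\varepsilon t_i})^\theta(\bar v+\bar v^{(i)})^{1-\theta},$$

so $\partial v$ is summable by (C2).

Now let a step $t_j$ grow. The term $i=j$ of $\partial v$ is exponentially small in $t_j$. For $i\ne j$, the double difference $v-v^{(i)}-v^{(j)}+v^{(ij)}$ is both $O(A^{n+1}e^{-\varepsilon t_i})$ and $O(A^{n+1}e^{-\varepsilon t_j})$. The geometric mean of these bounds absorbs the factor $t_i$. Hence $\partial v$ satisfies (C4) with the sum $\sum_\alpha(\partial v'_\alpha\,v''_\alpha+v'_\alpha\,\partial v''_\alpha)$. Adjoining the weights $\partial v$ to the family proves the claim.

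By (C5), every $H\in\mathcal A$ satisfies $H'=H_1k'+H_2$ with $H_1,H_2\in\mathcal A$. In particular $m'=m^2k'+H_{\partial w}$. Differentiating (5) gives

$$y\,k'=b,\qquad b=\frac{2k}{1-z}+\frac{\kappa H_{\partial w}}{(1-z)^2}\in\mathcal A .$$

Therefore $\nabla H=H_1b+yH_2\in\mathcal A$.

Next we show that $b_*=b(\lambda_*)>0$. For real $z$ near $\lambda_*$, the relation $b'=b_1k'+b_2$ gives

$$|b(z)-b_*|\le A\,(k_*-k(z))\le A\,y(z),$$

where we used $k_*m_*=1$. If $b_*=0$, then $k'=b/y$ stays bounded as $z\uparrow\lambda_*$, which contradicts Lemma 4(i). Since $b>0$ for real $z<\lambda_*$, we get $b_*>0$.

It follows that $\nabla m(\lambda_*)=m_*^2b_*$ and $\nabla y(\lambda_*)=-2m_*b_*$. From $(y^2)'=2\nabla y$ we obtain $y^2\sim4m_*b_*(\lambda_*-z)$. Finally, $K$ has a positive density, so $|km|<1$ on the closed strip except at $\lambda_*$, and $k\to0$ at infinity. Thus $\operatorname{Re}y>0$, which selects the principal square root, and $y$ is bounded away from zero away from $\lambda_*$. ∎

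By Lemma 5, the derivatives of every $H\in\mathcal A$ extend continuously to the line $\operatorname{Re}z=\lambda_*$, except at $\lambda_*$, and are bounded away from that point. Moreover,

$$H(z)-H(\lambda_*)=O(|\lambda_*-z|^{1/2}). \tag{C6}$$

## Appendix D: Evaluation of the autocorrelation for long $\tau$

**The residual.** Let $\lambda_V>0$ be the abscissa of convergence of $\hat V$. Define

$$\Delta(\mathbf r,s,\mathbf t)=W(-T_{\mathbf r},s+T_{\mathbf t})-w(-T_{\mathbf r})\,w(\mathbf t),$$

$$v(z,\mathbf t)=\int\mathcal D\mathbf r\int ds\;e^{zs}\,V(s+|\mathbf r|)\,\Delta(\mathbf r,s,\mathbf t),\qquad S=H_v .$$

For $0<\operatorname{Re}z<\min(\lambda_V,\lambda_*)$, Eq. (7) gives $\hat Q=m(z)m(-z)\hat V+S$. With (3), this becomes

$$(1-z^2)\,(1-\Phi)\,\hat V=\sigma^2+g^2S. \tag{D1}$$

The point is that $S$ converges beyond $\lambda_V$. Put $n=n_{\mathbf r}+n_{\mathbf t}+2$. We have $|\Delta|\le w(\mathbf t)$, and (A2) gives $|\Delta|\le An^2e^{-\mu s}$. Hence, with $\varepsilon=\theta\mu$,

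$$|\Delta|\le An^2\,w(\mathbf t)^{1-\theta}e^{-\varepsilon s}.$$

For $\varepsilon\le\xi<\lambda_V+\varepsilon$,

$$\int\mathcal D\mathbf r\,(n_{\mathbf r}+1)^2\!\int e^{(\xi-\varepsilon)s}\,V(s+|\mathbf r|)\,ds=\hat V(\xi-\varepsilon)\sum_{j\ge0}(j+1)^2k(\varepsilon-\xi)^j<\infty. \tag{D2}$$

By (C2), for small $\theta$ the function $S$ is analytic on $\varepsilon<\operatorname{Re}z<\min(\lambda_V+\varepsilon,\lambda_*)$, and bounded on closed substrips.

Let $\lambda$ be as in Theorem 2. If $\lambda_V<\lambda$, then (D1) continues $\hat V$ analytically through $\lambda_V$. This contradicts Landau's theorem, by which the Laplace transform of a nonnegative function is singular at its abscissa of convergence. Hence $\lambda_V\ge\lambda$.

When $\lambda=\lambda_*$, the bounds above show that $v$ is summable. It is also regular. To see this, write $\mathbf t=(\mathbf t',t_i,\mathbf t'')$ and consider

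$$E=\Delta(\mathbf r,s,\mathbf t)-\Delta(\mathbf r,s,\mathbf t')\,w(\mathbf t'').$$

By (A2) and (A3), $|E|\le An^2(e^{-\mu t_i}+e^{-\mu(t_i+s)})$. The bounds on $\Delta$ give $|E|\le An^2\min(1,e^{-\mu s})$. Treating $s\ge0$ and $s<0$ separately, we get $|E|\le An^2e^{-\varepsilon(s+t_i)}$ for $\varepsilon\le\mu/2$. By (D2), $v$ satisfies (C4) with the single term $v(\mathbf t')w(\mathbf t'')$. Thus $S\in\mathcal A$.

**The autocorrelation.** Gaussian integration by parts gives $\langle u_0\phi(x_\tau)\rangle=(M*V)(\tau)$. By (2),

$$C=V+K*M*V+\check K*\check M*V+K*\check K*Q, \tag{D3}$$

and all four terms are nonnegative. Together with (D1), this gives

$$\hat C=\frac{P}{(1-z^2)(1-\Phi)}, \tag{D4}$$

where

$$P=(\sigma^2+g^2S)\big(1+k(z)m(z)\big)\big(1+k(-z)m(-z)\big)+(1-z^2)(1-\Phi)\,k(z)k(-z)\,S .$$

In regime I, $P$ is bounded and analytic on a strip around $\operatorname{Re}z=\lambda$. In the other two cases $P\in\mathcal A$. We also note that $\Phi\to0$ at infinity in these strips, and that $|\Phi(z)|<\Phi(\operatorname{Re}z)$ for nonreal $z$.

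**Regime I.** In a thin strip around $\operatorname{Re}z=\lambda$, the only zero of $1-\Phi$ is the simple zero at $\lambda$. By Lemma 4(ii) and (D3), $\hat C(\lambda)=\infty$, so $P(\lambda)\ne0$. Since $\hat C=O(|z|^{-2})$, we may shift the inversion contour across the pole. We obtain

$$C(\tau)=Fe^{-\lambda\tau}\big(1+O(e^{-\varepsilon\tau})\big),\qquad F>0 .$$

For $\eta=0$ all chains are empty and $\Phi=\gamma^2/(1-z^2)$. The proofs of Lemma 4(ii) and (D1)–(D4) then apply for $\operatorname{Re}z<1$, and the same argument gives $\lambda=\sqrt{1-\gamma^2}$.

The other two cases use an inversion lemma.

**Lemma 6.** *Let $f$ be continuous, with $\hat f$ absolutely convergent for $\lambda-\varepsilon<\operatorname{Re}z<\lambda$. Suppose that $\hat f$ and $\hat f'$ extend continuously to $\operatorname{Re}z=\lambda$, $z\ne\lambda$, and are $O(|z|^{-2})$ at infinity. If $\hat f'\sim\frac12c_1(\lambda-z)^{-3/2}$ at $\lambda$ with $c_1\ne0$, then $f(\tau)\sim c_1(\pi\tau)^{-1/2}e^{-\lambda\tau}$.*

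*Proof.* Integration gives $\hat f\sim c_1(\lambda-z)^{-1/2}$. By dominated convergence, we may invert the transform on the line $z=\lambda+i\omega$. The claimed asymptotic form, restricted to $\tau>0$, has transform $c_1(\lambda-z)^{-1/2}$.

The difference $\psi(\omega)$ of the two transforms satisfies $\psi=o(|\omega|^{-1/2})$ and $\psi'=o(|\omega|^{-3/2})$ at zero. At infinity, $\psi\to0$ and $\psi'$ is integrable. In $\int\psi(\omega)e^{-i\omega\tau}d\omega$, the range $|\omega|<1/\tau$ contributes $o(\tau^{-1/2})$. So does its complement, after one integration by parts. ∎

In both remaining cases, (D4) and Lemma 5 show that $\hat C$, $\hat C'$ and $\hat C''$ are continuous up to the boundary line except at $\lambda_*$, and are $O(|z|^{-2})$ at infinity.

**Borderline case.** Here $\Phi(\lambda_*)=1$, and

$$\nabla\Phi(\lambda_*)=\frac{g^2m(-\lambda_*)}{1-\lambda_*^2}\,\nabla m(\lambda_*)>0 .$$

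By Lemma 5, $\Phi'\sim c_2(\lambda_*-z)^{-1/2}$ and $1-\Phi\sim2c_2(\lambda_*-z)^{1/2}$ for some $c_2>0$. If $P(\lambda_*)=0$, then (C6) makes $\hat C$ bounded near $\lambda_*$, which contradicts Lemma 4(ii). Differentiating (D4) therefore shows that $\hat C'$ is asymptotic to a nonzero multiple of $(\lambda_*-z)^{-3/2}$. Lemma 6 with $f=C$ gives

$$C(\tau)\sim F\tau^{-1/2}e^{-\lambda_*\tau}.$$

**Regime II.** Here $1-\Phi$ is bounded away from zero. So $H=\nabla\hat C$ and $\nabla H$ are continuous at $\lambda_*$, and $H$ satisfies (C6).

If $H(\lambda_*)=0$, then $\hat C'=H/y$ is bounded near $\lambda_*$. This is impossible, because $C\ge K*M*V$ and $\int te^{\lambda_*t}K(t)\,dt=\infty$ by Lemma 4(i) and (8). Hence

$$\hat C''=\frac{\nabla H}{y^2}-\frac{H\,\nabla y}{y^3}$$

is asymptotic to a nonzero multiple of $(\lambda_*-z)^{-3/2}$. Lemma 6 with $f(\tau)=\tau C(\tau)$ gives

$$C(\tau)\sim F\tau^{-3/2}e^{-\lambda_*\tau}.$$

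In both cases $F>0$, because $C>0$. This completes the proof of Theorem 2. ∎
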